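# The $d^{3/2}$ Price of the Inverse in Learning Quantum Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** To predict a fixed observable $O$ after an unknown $d$-dimensional unitary $U$, a learner must find $U^\dagger OU$. Wang et al. compared classical, forward and inverse access to $U$ by counting training states, with unlimited copies of each. We count uses of $U$ instead. For a rank-$r$ projector and small constant error, inverse access needs $\Theta(rd)$ queries, while classical and nonadaptive forward protocols need $\Theta(d^2)$. Our main result is that adaptive forward protocols need $d^{3/2}\sqrt r$ queries, up to logarithmic factors. A row of $U$ can therefore be learned with polynomially fewer queries than it takes to invert $U$ once. The algorithm produces $N$ backward-evolved training states from $O(N+d\sqrt N\log(Nd))$ forward queries, and the lower bound allows arbitrary quantum memory. We also determine the dependence on precision, which proves a conjecture of Chen on inverse-free state estimation. Up to logarithmic factors, the bounds for quantum protocols extend to every observable.

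## I. INTRODUCTION

What a learner can extract from data depends on how the data may be collected. In quantum machine learning, data come from experiments. An evolution programmed on a quantum computer can be run backwards, but one supplied by nature usually cannot. A basic question is how much this difference is worth.

The No-Free-Lunch (NFL) theorem lets us ask this question without favoring any target, because it averages the prediction error over all of them. Wang, Du, Liu, Luo, Du and Tao [1] applied it to predicting a known observable $O$ after an unknown unitary $U$. They introduced three protocols. Classical learning protocols (CLC-LPs) see measurement results, restricted quantum learning protocols (ReQu-LPs) see states evolved by $U$, and quantum learning protocols (Qu-LPs) see states evolved by $U^\dagger$. Their bounds count distinct training states and assume perfect training. They leave open how many times the dynamics must be run.

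Here we determine that number. Table I gives the answer for projectors, which include Pauli observables after a shift and rescaling.

**Table I.** Queries needed to learn a rank-$r$ projector to relative error $\varepsilon$. Here $B(\varepsilon)=\min\{rd/\varepsilon^2,\ d^{3/2}\sqrt r/\varepsilon\}$, and $\tilde\Theta$ hides factors polylogarithmic in $d$.

| Protocol | Queries | $r=1$, constant $\varepsilon$ |
|---|---|---|
| CLC-LP | $\Theta(d^2/\varepsilon^2)$ | $\Theta(d^2)$ |
| Nonadaptive ReQu-LP | $\Theta(d^2/\varepsilon)$ | $\Theta(d^2)$ |
| Adaptive ReQu-LP | $\Theta(B(\varepsilon))+\tilde\Theta(d^{3/2}\sqrt r)$ | $\tilde\Theta(d^{3/2})$ |
| Qu-LP | $\Theta(B(\varepsilon))$ | $\Theta(d)$ |

*Separation between nonadaptive and adaptive protocols.* For $O=|1\rangle\langle1|$, the learner needs one row of $U$. Postselection supplies one copy of this row per $d$ queries, and tomography needs about $d$ copies. This suggests that a row costs as much as the whole matrix. That is true for nonadaptive protocols and false for adaptive ones.

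*Separation between ReQu-LPs and Qu-LPs.* Adaptivity cannot replace the inverse. At constant error, a factor $\tilde\Theta(\sqrt{d/r})$ remains.

Our main contributions are the following.

- **An algorithm.** Forward queries can produce $N$ backward training examples at a cost growing as $d\sqrt N$, up to a logarithm, for $N\le d^2$ (Theorem 3).
- **A matching NFL theorem.** No adaptive forward protocol learns substantially faster than this algorithm (Theorems 4 and 5).
- **The full comparison.** We find the complexities of the other protocols up to constants (Theorems 1, 2 and 6) and treat arbitrary observables (Corollary 1).

Section II fixes notation and reviews earlier work. Section III defines the protocols, Section IV states the results, and Section V concludes. All proofs are in the appendices.

## II. PRELIMINARIES

### A. Quantum queries

A forward query applies $U\in\mathbb U(d)$ to one register, and an inverse query applies $U^\dagger$. Operations independent of $U$ are free. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $|Z\rangle\!\rangle=\sum Z_{ab}|a\rangle|b\rangle$. The letters $c,C$ denote positive universal constants.

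### B. Related work

#### 1. Quantum NFL theorems

Refs. [1–3] bound the risk in terms of the number of perfectly fitted examples. Ref. [4] accounts for finitely many measurements of entangled data. Our bounds count every use of the dynamics and make no assumption about training. They concern a different resource from those of Ref. [1].

#### 2. Separation between forward and inverse access

Learning all of $U$ takes $\Theta(d^2/\varepsilon)$ queries [5, 6]. Implementing $U^\dagger$ takes $\Theta(d^2)$ queries, even approximately [7, 8], and implementing $U^T$ takes $\Theta(d\log d)$ [9]. For a known input, one query implements $U^T$ with optimal probability $1/d$, or $r/d$ on half of a maximally entangled state of rank $r$ [10]. Each of these routes needs at least order $d^2$ queries for our task. We know of no earlier $o(d^2)$ algorithm for learning a row.

Chen [11] estimated a *column* of $U$ with $O(\min\{d/\varepsilon^2,d^{3/2}/\varepsilon\})$ forward queries and conjectured that this is optimal. The lower bound available there was $\tilde\Omega(d/\varepsilon)$ [12]. Inverse access is also known to matter for amplitude estimation [13] and PAC learning [14]. Ref. [15] studies a classical analogue, linear algebra without the transpose.

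#### 3. Methods

Our algorithm uses the state-conversion method of Belovs and Yolcu [16]. Antisymmetric registers were used earlier to conjugate unitaries [17]. Our main lower bound purifies the oracle, as in Refs. [18, 19]. Young diagrams also underlie the lower bounds of Refs. [8, 9], and Ref. [9] uses a potential on them. Dimension counting for query lower bounds goes back to Ref. [20]. The main new ingredients are the construction in Appendix D and the potential in Appendix E.

## III. PROBLEM SETUP FOR QUANTUM DYNAMICS LEARNING

### A. Risk function and No-Free-Lunch theorem

The target is $f_U(\psi)=\langle\psi|U^\dagger OU|\psi\rangle$. The learner outputs a Hermitian matrix $\hat A$ and predicts $\langle\psi|\hat A|\psi\rangle$. Its mean squared error on Haar-random states is

$$R_U(\hat A)=\frac{\|\hat A-U^\dagger OU\|_F^2+(\operatorname{Tr}\hat A-\operatorname{Tr}O)^2}{d(d+1)}.$$

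Adding a multiple of $I$ to $\hat A$ removes the second term without increasing the first. Requiring $\hat A=V^\dagger OV$, as in Ref. [1], changes the optimal risk by a factor of at most four.

**Problem 1.** For a class $\mathrm X$ of protocols, find the least value $R_{\mathrm X}(O,T)$ of $\mathbb E R_U(\hat A)$ attainable with $T$ queries. The expectation is over Haar-random $U$ and all measurement outcomes.

Let $P$ project onto the first $r$ basis vectors, and put $P_U=U^\dagger PU$. By passing to $I-P$, we may assume $1\le r\le d/2$. Let $T_{\mathrm X}(r,\varepsilon)$ be the least number of queries that achieves

$$\mathbb E\|\hat A-P_U\|_F^2\le\varepsilon^2r.\tag{1}$$

Throughout, $0<\varepsilon\le\varepsilon_0$ for a small universal constant $\varepsilon_0$.

### B. Classical learning protocols

In each round, a CLC-LP ($\mathrm X=\mathrm C$) prepares a state without an ancilla, applies $U$, and measures $\{|1\rangle\langle1|,\dots,|r\rangle\langle r|,I-P\}$. Inputs may depend on earlier outcomes.

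### C. Restricted quantum learning protocols

A nonadaptive ReQu-LP ($\mathrm X=\mathrm{RQ}$) applies $U^{\otimes T}$ to a fixed, possibly entangled state and then makes any joint measurement. This covers every training set collected in advance. An adaptive ReQu-LP ($\mathrm X=\mathrm{AQ}$) may place arbitrary quantum operations between its forward queries.

### D. Quantum learning protocols with access to $U^\dagger$

A Qu-LP ($\mathrm X=\mathrm Q$) is any protocol whose queries are all to $U^\dagger$. This matches the training data of Ref. [1].

## IV. NFL THEOREMS FOR QUANTUM DYNAMICS LEARNING

### A. A counting bound

The following lemma, proved in Appendix B, limits the precision of all the quantum protocols.

**Lemma 1.** *Suppose a protocol makes $T$ queries, all to $U$ or all to $U^\dagger$, and outputs a rank-$r$ projector $\hat P$. Then for every $\delta>0$,*

$$\Pr\big[\|\hat P-P_U\|_F^2\le\delta r\big]\le\Big[C\delta\Big(1+\frac T{rd}\Big)\Big(1+\frac T{d^2}\Big)\Big]^{r(d-r)}.$$

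*For a nonadaptive ReQu-LP, this probability is also at most $\frac14+[C\delta(1+T/d^2)^2]^{r(d-r)}$. Both bounds allow controlled queries.*

### B. NFL theorem for classical learning protocols

**Theorem 1 (NFL for CLC-LPs).** $T_{\mathrm C}(r,\varepsilon)=\Theta(d^2/\varepsilon^2)$.

The proof is in Appendix C.

### C. NFL theorems for restricted quantum learning protocols

**Theorem 2 (NFL for nonadaptive ReQu-LPs).** $T_{\mathrm{RQ}}(r,\varepsilon)=\Theta(d^2/\varepsilon)$.

This is also proved in Appendix C. Without adaptivity, one row is as hard to learn as the whole unitary.

To describe what adaptivity adds, let $Z$ be a known matrix with $d$ rows and $\|Z\|_F=1$. Call $|U^T\bar Z\rangle\!\rangle$ a *backward example*. It is the complex conjugate of the Qu-LP training state $|U^\dagger Z\rangle\!\rangle$. The two are equally useful for learning, since the learner can conjugate its measurement.

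**Theorem 3 (Synthesis of backward examples).** *Fix $\delta>0$. For any known $Z_1,\dots,Z_N$, an adaptive protocol with*

$$O_\delta\big(N+d\sqrt N\log(Nd)\big)$$

*forward queries prepares $\bigotimes_{k=1}^N|U^T\bar Z_k\rangle\!\rangle$ within trace distance $\delta$, for every $U$.*

The proof is in Appendix D. Informally, the protocol maintains a chain of roughly $L$ fermionic registers, each costing at most $d$ queries. A query that draws coherently on all of them hits the desired output direction with probability about $L/d$, rather than $1/d$. This would normally disturb the registers. We choose the amplitudes so that the disturbances cancel along the chain and leave clean examples. About $Ld$ queries then yield $L^2$ examples.

The next theorem, proved in Appendix E, shows that this quadratic gain is essentially the best possible.

**Theorem 4 (NFL for adaptive ReQu-LPs).** *Suppose $\eta:=T/d^2+r/d\le1$. Every adaptive protocol that makes $T$ forward queries and outputs a rank-$r$ projector $\hat P$ satisfies*

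$$\mathbb E\operatorname{Tr}(\hat PP_U)\le C\,d\,\eta^2\log(e/\eta).$$

Together, these give our main result, proved in Appendix F.

**Theorem 5 (The $d^{3/2}$ law).**

$$c\left(B(\varepsilon)+\frac{d^{3/2}\sqrt r}{\sqrt{\log(ed/r)}}\right)\le T_{\mathrm{AQ}}(r,\varepsilon)\le C\left(B(\varepsilon)+d^{3/2}\sqrt r\,\log d\,\log^2\frac1\varepsilon\right).$$

For $\varepsilon\le1/d$, the term $B(\varepsilon)$ dominates. The upper bound is therefore always $O(B(\varepsilon)+d^{3/2}\sqrt r\log^3d)$.

### D. NFL theorem for quantum learning protocols

**Theorem 6 (NFL for Qu-LPs).** $T_{\mathrm Q}(r,\varepsilon)=\Theta(B(\varepsilon))$, *and parallel queries suffice.*

The proof is in Appendix F. For $r=1$, the task is to estimate a column of the oracle $U^\dagger$ without its inverse. Lemma 1 gives the lower bound already for success probability $2/3$, which proves Chen's conjecture [11].

### E. Separation between the learning protocols

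For a general observable, subtract a median eigenvalue and let $s_1\ge\dots\ge s_d$ be the absolute values of the resulting eigenvalues. Define

$$e_{\mathrm{RQ}}(r,T)=\min\Big\{1,\frac{d^4}{T^2}\Big\},\qquad e_{\mathrm Q}(r,T)=\min\Big\{1,\frac{rd}T,\frac{rd^3}{T^2}\Big\}.$$

Set $e_{\mathrm{AQ}}=e_{\mathrm Q}$ when $T\ge d^{3/2}\sqrt r$, and $e_{\mathrm{AQ}}=1$ otherwise.

**Corollary 1 (Arbitrary observables).** *Let $\Phi_{\mathrm X}(T)=d^{-2}\max_{r\le d}rs_r^2e_{\mathrm X}(r,T)$ and $\kappa=C\log^4(ed)$. For $\mathrm X\in\{\mathrm{RQ},\mathrm{AQ},\mathrm Q\}$,*

$$c\,\Phi_{\mathrm X}(\kappa T)\le R_{\mathrm X}(O,T)\le\kappa\,\Phi_{\mathrm X}(T/\kappa).$$

The proof is in Appendix G. Roughly speaking, with $T\ll d^2$ queries a Qu-LP learns the leading $T/d$ eigendirections of the observable. An adaptive ReQu-LP learns the leading $T^2/d^3$, and a nonadaptive one learns none.

## V. CONCLUSION

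When every use of the dynamics is counted, the protocols of Ref. [1] separate according to the rank of the observable, the precision and the use of adaptivity. Up to constant factors, losing the inverse adds $\tilde\Theta(d^{3/2}\sqrt r)$ queries.

Two limitations remain. At constant error, the bounds of Theorem 5 differ by a factor $O(\log^{3/2}d)$. Our protocols are also optimized only for queries, and we give no bound on their gate complexity.

---

***Roadmap.*** Appendix A collects standard tools. Appendix B proves Lemma 1, and Appendix C proves Theorems 1 and 2. Appendices D and E prove Theorems 3 and 4, and can be read independently. Appendix F proves Theorems 6 and 5, and Appendix G proves Corollary 1.

## Appendix A: Notation and standard tools

Let $V_\lambda$ be the irreducible representation of $\mathbb U(d)$ with highest weight $\lambda$. Its dimension is $\prod_{i<j}(\lambda_i-\lambda_j+j-i)/(j-i)$.

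Write $P=JJ^\dagger$, where $J$ is a $d\times r$ isometry. For such isometries put $\operatorname{dist}(X,Y)=\min_{|\omega|=1}\|X-\omega Y\|_F/\sqrt r$. Then

$$\|XDX^\dagger-YDY^\dagger\|_F\le2\sqrt r\,\|D\|\operatorname{dist}(X,Y).\tag{2}$$

It therefore suffices to estimate $U^\dagger J$. Rounding an estimate to the nearest isometry or rank-$r$ projector at most doubles its error.

In lower bounds we defer all measurements and discretize the output. The final amplitudes of a $T$-query forward protocol are then polynomials of degree at most $T$ in the entries of $U$.

**Property 1** [21]. A circuit with $T$ controlled forward queries can be simulated with $T$ ordinary forward queries, with $U$ replaced by $e^{i\vartheta}U$ for a uniformly random $\vartheta$. (When the control is off, apply $U$ to a dummy register and increment a counter. Discard both at the end.)

**Property 2** [22]. Measuring $n$ copies of a pure state in $\mathbb C^D$ with the uniform rank-one POVM gives an estimate with mean infidelity $O(D/n)$.

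**Property 3.** (a) With $T$ parallel queries, one can achieve $1-\mathbb E|\operatorname{Tr}\hat U^\dagger U|^2/d^2=O(d^4/T^2)$ [5]. (b) With $O(d^2/\varepsilon)$ forward queries, one can achieve $\min_{|\omega|=1}\|\hat U-\omega U\|\le\varepsilon$ with probability $0.99$ [6].

**Property 4** (boosting, as in [6]). Suppose that, for $0\le k\le K$, a procedure of cost $T_k$ turns any estimate within distance $2^{1-k}$ into one within $2^{-k}/3$ with probability $2/3$. Then mean squared distance $O(4^{-K})$ costs $O(\sum_k(K-k+1)T_k)$.

*Proof.* Start from any isometry. Repeat level $k$ a total of $O(K-k+1)$ times, and select an output within $2^{1-k}/3$ of a majority. If the earlier levels succeeded, it is within $2^{-k}$ of the target except with probability $8^{k-K-1}$. If it is more than $3\cdot2^{-k}$ from the previous estimate, stop and return the previous one. A first failure at level $k$ then causes error $O(2^{-k})$. Sum over $k$. ∎

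## Appendix B: Proof of Lemma 1

Put $D=r(d-r)$. We show that small balls have small prior measure and that the posterior density is bounded.

**Small balls.** Fix $\hat P$. We have $\|\hat P-P_U\|_F^2=2\sum_ix_i$, where $x_1,\dots,x_r$ are the squared sines of the principal angles. Their density on $[0,1]^r$ is proportional to $w(x)=\prod_ix_i^{d-2r}\prod_{i<j}(x_i-x_j)^2$, which is homogeneous of degree $D-r$. The Selberg and Laguerre integrals [23] give

$$\frac{\int_{\mathbb R_+^r}e^{-\sum x_i}w}{\int_{[0,1]^r}w}=\prod_{j=0}^{r-1}\frac{(d-r+j)!}{j!}\le d^D.$$

Hence $\Pr[\sum x_i\le\delta r]\le e^{b\delta r}(d/b)^D$ for every $b>0$. Taking $b=(d-r)/\delta$ bounds this by $(2e\delta)^D$.

**Posterior density.** Let $M=\mathbb U(r)\times\mathbb U(d-r)$. Decompose the polynomials in $U$ into isotypic spaces $\mathcal F_{\alpha\beta}$ under left translation by $M$. Here $|\alpha|$ is the degree in the first $r$ rows and $|\beta|$ is the degree in the others. Write $d^{(k)}_\alpha$ for the dimension of the $\mathbb U(k)$ representation $\alpha$. The Cauchy decomposition gives

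$$\dim\mathcal F_{\alpha\beta}=d_\alpha^{(r)}d_\alpha^{(d)}d_\beta^{(d-r)}d_\beta^{(d)}.$$

This space is invariant under right translation, so an orthonormal basis satisfies $\sum_i|f_i(U)|^2=\dim\mathcal F_{\alpha\beta}$ for every $U$. The restriction map $\mathcal R:\mathcal F_{\alpha\beta}\to L^2(M)$ thus has $\operatorname{Tr}\mathcal R\mathcal R^\dagger=\dim\mathcal F_{\alpha\beta}$. It is $M\times M$-equivariant, and its image is irreducible of dimension $(d_\alpha^{(r)}d_\beta^{(d-r)})^2$. By Schur's lemma and right invariance, every unit vector $f\in\mathcal F_{\alpha\beta}$ and every $U$ satisfy

$$\int_M|f(hU)|^2dh\le\frac{d_\alpha^{(d)}d_\beta^{(d)}}{d_\alpha^{(r)}d_\beta^{(d-r)}}\le\Big[4e^2\Big(1+\frac{|\alpha|}{rd}\Big)\Big(1+\frac{|\beta|}{(d-r)d}\Big)\Big]^D.\tag{3}$$

For the last step, write $d_\alpha^{(d)}/d_\alpha^{(r)}=\prod_{i\le r<j}(\alpha_i+j-i)/(j-i)$. The numerator is at most $(d+|\alpha|/r)^D$ by the AM–GM inequality. The denominator is at least $((d-r)!)^r\ge(d/2e)^D$. The ratio for $\beta$ is treated in the same way and has the same denominator.

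For each outcome, the success event is invariant under $U\mapsto hU$ with $h\in M$. Different isotypic components of an amplitude therefore do not interfere on it. Multiply (3) by the small-ball bound and sum over outcomes and components, whose squared norms total one. Since $|\alpha|,|\beta|\le T$, this gives the first claim. For inverse queries, conjugate the amplitudes first.

For a nonadaptive ReQu-LP, $|\alpha|$ counts the query outputs that lie in the range of $P$. Its Haar mean is at most $Tr/d$. Components with $|\alpha|>4Tr/d$ thus have total weight at most $1/4$. Applying (3) to the others gives the second claim. ∎

## Appendix C: Proofs of Theorems 1 and 2

**Theorem 1, upper bound.** Use Haar-random inputs. Outcome $q\le r$ has probability $1/d$. Conditioned on it, the input is distributed as an outcome of the uniform POVM on $U^\dagger|q\rangle$. By Property 2, each of these $r$ vectors is estimated with mean infidelity $O(d^2/T)$. Their phases do not affect $P_U$, so rounding and (2) give (1) for $T=O(d^2/\varepsilon^2)$.

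**Theorem 1, lower bound.** Let $H$ run over an orthonormal basis of the Hermitian matrices that are block off-diagonal with respect to $P$. Let $\partial_H$ differentiate along $U\mapsto e^{itH}U$.

For $z=U\psi$, direct calculation gives $\sum_H(\partial_H|z_q|)^2\le1/2$ for each $q\le r$, and $\sum_H(\partial_H\|(I-P)z\|)^2\le1/2$. One round therefore has total Fisher information at most $2(r+1)\le4r$. By the chain rule, the transcript likelihood $p$ satisfies $\sum_H\mathbb E(\partial_H\log p)^2\le4rT$.

For a fixed transcript put $\phi=\operatorname{Tr}(\hat AP_U)$. Then

$$-\sum_H\partial_H^2\phi=2d\operatorname{Tr}[\hat A(P_U-rI/d)],\qquad\sum_H(\partial_H\phi)^2=\|[P_U,\hat A]\|_F^2\le\|\hat A-P_U\|_F^2.$$

Integrate the first identity against $p$, integrate by parts, and apply Cauchy–Schwarz and (1). This yields $2dr(1/2-\varepsilon)\le\varepsilon\sqrt r\sqrt{4rT}$, so $T=\Omega(d^2/\varepsilon^2)$. ∎

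**Theorem 2.** By rounding and Markov's inequality, (1) implies

$$\Pr\big[\|\hat P-P_U\|_F^2\le16\varepsilon^2r\big]\ge3/4.\tag{4}$$

Lemma 1 then gives $\varepsilon^2(1+T/d^2)^2\ge c$, which is the lower bound.

For the upper bound, apply Property 3(a) to $VU$ for a known Haar-random $V$, and undo $V$. The law of $U\hat U^\dagger$ is then invariant under conjugation. Hence, for every $r\le d$,

$$\mathbb E\operatorname{dist}(\hat U^\dagger J,U^\dagger J)^2\le d^{-1}\,\mathbb E\min_{|\omega|=1}\|U\hat U^\dagger-\omega I\|_F^2=O(d^4/T^2).\qquad∎$$

## Appendix D: Proof of Theorem 3 (synthesis of backward examples)

### 1. Reduction to an identity

Write $g=U'U^\dagger$. Call $F$ a *Gram function* if $F(g)=\langle\phi_U|\phi_{U'}\rangle$ for some family of vectors $\phi_U$. Call a $d\times d$ matrix function $V$ a *query kernel* if $V_{ba}(g)=\langle w_{U,a}|w_{U',b}\rangle$ for some vectors $w_{U,a}$. Both classes are closed under nonnegative sums and integrals, and under multiplication by Gram functions.

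If $\pi$ is a unitary representation and the block matrix $[\sigma_{ab}]$ is positive semidefinite, then

$$V_{ba}(g)=\operatorname{Tr}[\sigma_{ab}\pi(g)]\tag{5}$$

is a query kernel. Indeed, factor $\sigma_{ab}=Y_aY_b^\dagger$ and take $w_{U,a}=|Y_a^\dagger\pi(U)\rangle\!\rangle$.

Define $\partial V=\operatorname{Tr}[V(g)(I-g^{-1})]$, and call $\operatorname{Tr}V(I)$ the *cost* of $V$. A function has *size* at most $\beta$ if it equals $F_+-F_-$ for Gram functions with $F_+(I)+F_-(I)\le\beta$. For Hermitian $\sigma$, the function $\operatorname{Tr}[\sigma\pi(g)]$ has size at most the trace norm $\|\sigma\|_1$.

The next lemma is the conversion method of Ref. [16], in the form we need.

**Lemma 2.** *Let $F$ be the Gram function of unit vectors $\phi_U$. Suppose $F-1-\partial V$ has size at most $\beta$, where $V$ is a query kernel of cost $W$. Then $T$ controlled forward queries prepare $\phi_U$ within norm error $2\sqrt\beta+2\sqrt{W/T}$.*

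*Proof.* Write $F-1-\partial V=F_+-F_-$, and let $\xi_U^\pm$ realize $F_\pm$. Put

$$\xi_U=|0\rangle\oplus\xi_U^+,\qquad\xi_U'=\phi_U\oplus\xi_U^-,\qquad v_U=\sum_aU^\dagger|a\rangle\otimes w_{U,a}.$$

The families $\xi_U\oplus Uv_U$ and $\xi'_U\oplus v_U$ have Gram functions $1+F_++\operatorname{Tr}V$ and $F+F_-+\operatorname{Tr}(Vg^{-1})$. These are equal. After enlarging the space, one fixed unitary therefore maps the first family to the second.

Start from $T^{-1/2}(\xi_U\oplus\dots\oplus\xi_U\oplus v_U)$, with $T$ copies of $\xi_U$. In step $k$, query the last summand, then apply the fixed unitary to the $k$th and last summands. The result is $T^{-1/2}(\xi'_U\oplus\dots\oplus\xi'_U\oplus v_U)$. The initial and final vectors are within $\sqrt\beta+\sqrt{W/T}$ of $|+\rangle|0\rangle$ and $|+\rangle\phi_U$ respectively, where $|+\rangle=T^{-1/2}\sum_k|k\rangle$. ∎

The backward example for $Z$ has Gram function $\operatorname{Tr}(\rho g)$, where $\rho=ZZ^\dagger$ is a density matrix.

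### 2. Fermionic query kernels

Let $\Gamma(g)$ be the action of $g$ on the exterior algebra of $\mathbb C^d$. Let $\mathsf c_a$ be the annihilation operators and $E_{ab}=\mathsf c_a^\dagger\mathsf c_b$. For $y>0$, let $\varrho_y$ be the state in which each mode is independently occupied with probability $1/(1+y)$. It commutes with $\Gamma(g)$ and every $E_{ab}$.

The identity $\operatorname{Tr}\Gamma(h)=\det(I+h)$ and its derivative give

$$\operatorname{Tr}[\varrho_y\Gamma(g)]=D_y:=\det\frac{y+g}{1+y},\qquad\operatorname{Tr}[\varrho_yE_{ab}\Gamma(g)]=D_y\,(G_y)_{ba},\tag{6}$$

where $G_y=g(y+g)^{-1}$. Every denominator below is cancelled by a factor $D_y$.

**Lemma 3.** *Let $K$ be a real positive semidefinite matrix, let $u_j\ge K_{jj}$, and put $\tau=\prod_jD_{y_j}$. For every density matrix $\rho$, the following is a query kernel:*

$$V=\tau\Big(\sum_{i\ne j}K_{ij}G_{y_i}\rho\,G_{y_j}+\sum_ju_jG_{y_j}\Big).\tag{7}$$

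*Proof.* By linearity and a change of basis, assume $\rho=|1\rangle\langle1|$. Use one exterior algebra for each $j$, and set

$$\sigma_{ab}=\Big(\bigotimes_j\varrho_{y_j}\Big)\Big(\sum_{i,j}K_{ij}E^i_{a1}(E^j_{b1})^\dagger+\sum_j\mathsf c_a^{j\dagger}\big(u_j-K_{jj}\mathsf c^j_1\mathsf c_1^{j\dagger}\big)\mathsf c^j_b\Big).$$

Both sums are positive semidefinite block matrices, the second because $\mathsf c_1\mathsf c_1^\dagger\le I$. The terms containing $K_{jj}$ cancel between them. Equations (5) and (6) now give (7). ∎

**Lemma 4.** *Let $h_y=D_y\operatorname{Tr}[\rho\,(g-I)G_y]$. Then $h_y-D_y(\operatorname{Tr}\rho g-1)$ has size at most $2y$, and $h_y$ has size at most $(d+1)/y$.*

*Proof.* Again take $\rho=|1\rangle\langle1|$. Since $(g-I)G_y-(g-I)=I-(1+y)G_y$, the first function is $\operatorname{Tr}[\varrho_y(1-(1+y)E_{11})\Gamma(g)]$. The operator multiplying $\Gamma(g)$ has trace norm $2y/(1+y)$.

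Next, $h_y=D_y(gG_y)_{11}-D_y(G_y)_{11}$, and the last term has size at most $1/(1+y)$. The other term is $\operatorname{Tr}[\sigma(g\otimes\Gamma(g))]$ with $\sigma=\sum_b|b\rangle\langle1|\otimes\varrho_yE_{1b}$, and $\|\sigma\|_1\le d/(1+y)$. Because $g$ and $G_y$ commute, we may replace $\sigma$ by its Hermitian part. ∎

### 3. Choice of parameters

Fix a small $\beta>0$ depending only on $\delta$. Choose an integer $L=\Theta_\delta(\sqrt N)$ such that a Poisson variable of mean $L(L-1)$ is at least $N$ with probability at least $1-\beta$. Set $A=\log(CL^2/\beta)$ and $j_1=\lceil CdL^3/\beta\rceil$, with $C$ large. For $6L\le j\le j_1$ and $\theta\in[0,1]$, define

$$\Delta=\frac{e^{-\theta}}L,\qquad s_j=j\Delta-A,\qquad a_j=e^{s_j},\qquad y_j=\log(1+a_j),\qquad t_j=\frac1{1+y_j},$$

$$K_{ij}=\Big(1-\frac{|i-j|}L\Big)_+\sqrt{a_ia_j}\int_1^\infty\frac{dz}{(z+a_i)(z+a_j)},\qquad u_j=\frac{\dot t_j}{t_j}.$$

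A dot denotes $d/d\theta$. The integral equals $(y_j-y_i)/(a_j-a_i)$, the Loewner matrix of the logarithm. Both it and the triangular factor are Gram matrices, so $K\succeq0$ by the Schur product theorem.

We have $K_{jj}=a_j/(1+a_j)$ and $u_j=K_{jj}(s_j+A)/(1+y_j)$. Moreover $s_j+A\ge6/e>2$, $A\ge2$ and $1+y_j\le2+\max(s_j,0)$. Hence $u_j\ge K_{jj}$, and Lemma 3 gives a query kernel $V_{\theta,\rho}$.

### 4. Cancellation along the chain

Partial fractions give

$$\sum_{i\ne j}\frac{K_{ij}}{(y_i+g)(y_j+g)}=\sum_i\frac{q_i}{y_i+g},\qquad q_i=\sum_{j\ne i}\frac{2K_{ij}}{y_j-y_i}=\sum_{j\ne i}\frac{(1-|i-j|/L)_+}{\sinh((j-i)\Delta/2)}.\tag{8}$$

The last summand is odd in $j-i$. Thus $q_i=0$ except at the first $L$ indices, where $q_i\ge0$, and at the last $L$, where $q_i\le0$. These two groups sum to $m$ and $-m$, where

$$m=\sum_{l=1}^{L-1}\frac{l(1-l/L)}{\sinh(l\Delta/2)}.$$

Put $M_\theta=\int_0^\theta m$. Since $x\le\sinh x\le1.05x$ on $[0,1/2]$, we have $L(L-1)\le M_1\le2L^2$.

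Differentiating $D_{y_j}=\det(1-t_j+t_jg)$ gives $\dot D_{y_j}=u_jD_{y_j}\operatorname{Tr}[G_{y_j}(I-g^{-1})]$. Together with (7) and (8), this yields

$$\partial V_{\theta,\rho}=\dot\tau+\sum_iq_ih_{y_i}\prod_{j\ne i}D_{y_j}=\dot\tau+m\tau(\operatorname{Tr}\rho g-1)+\mathcal E_{\theta,\rho}.\tag{9}$$

At the first $L$ indices, $y_i\le e^{7-A}$. At the last $L$, $y_i\ge(j_1-L)/(eL)-A$. By Lemma 4, the error $\mathcal E_{\theta,\rho}$ has size at most $m\beta/(2L^2)$.

Evaluating (7) and (8) at $g=I$ bounds the cost:

$$\operatorname{Tr}V_{\theta,\rho}(I)=\sum_iq_it_i+d\sum_j\dot t_j\le m+d\sum_j\dot t_j.\tag{10}$$

### 5. Completion of the proof

Put $\rho_k=Z_kZ_k^\dagger$, with $Z_k=Z_N$ for $k>N$. Define

$$\gamma_{\theta,k}=e^{-M_\theta}\frac{M_\theta^k}{k!}\prod_{l\le k}\operatorname{Tr}(\rho_lg),\qquad\gamma_\theta=\sum_{k\ge0}\gamma_{\theta,k}.$$

This is the Gram function of a superposition of lists of backward examples, with Poisson-distributed length. It satisfies $\gamma_0=1$ and $\dot\gamma_\theta=m\sum_k\gamma_{\theta,k}(\operatorname{Tr}\rho_{k+1}g-1)$. Consider the query kernel

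$$V^{(1)}=\int_0^1\sum_k\gamma_{\theta,k}V_{\theta,\rho_{k+1}}\,d\theta.$$

By (9), the function $\tau_1\gamma_1-\tau_0-\partial V^{(1)}$ has size at most $\beta$.

To create the initial registers, raise each $t_j$ linearly from $0$ to its value at $\theta=0$. Apply Lemma 3 with $K=0$ and $u_j=\dot t_j/t_j$, and integrate. This gives a query kernel $V^{(0)}$ with $\partial V^{(0)}=\tau_0-1$ and cost $d\sum_jt_j(0)$.

By (10), $V^{(0)}+V^{(1)}$ has cost at most $M_1+d\sum_jt_j(1)$. Since $y_j\ge\max(s_j,0)$, this is

$$O\big(L^2+dL(A+\log j_1)\big)=O_\delta\big(N+d\sqrt N\log(Nd)\big).$$

Apply Lemma 2 to $F=\tau_1\gamma_1$, realized as the tensor product of a vector for $\tau_1$ with the superposition of lists. Discard the first factor, measure the length of the list, and keep its first $N$ entries. The length is at least $N$ with probability at least $1-\beta$. The desired state does not depend on the phase of $U$, so Property 1 removes the controls. ∎

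## Appendix E: Proof of Theorem 4 (NFL theorem for adaptive protocols)

We may assume $d\ge16$. We construct a potential that changes little under one query but must be large if the learner succeeds. By Property 1, the result also covers controlled queries.

### 1. Recording the queries

View the state after $t$ queries, as a function of $U$, as a unit vector $\Psi_t\in L^2(\mathbb U(d))\otimes\mathcal H$, where $\mathcal H$ is the learner's space. Gates on $\mathcal H$ do not change expectations of operators on $L^2$.

Under the left action $f(U)\mapsto f(h^TU)$ and the right action $f(U)\mapsto f(Uh)$, we have $L^2=\bigoplus_\lambda V_\lambda\otimes V_\lambda$. The components of $\Psi_t$ lie in the space $\mathcal P_t$ of homogeneous polynomials of degree $t$, which is the sum over partitions of $t$.

In this appendix, $E_{ab}=\sum_cU_{ac}\,\partial/\partial U_{bc}$ denotes the generators of the left action. On $L^2\otimes\mathbb C^d$ define

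$$\mathsf U=\sum_{a,b}U_{ab}\otimes|a\rangle\langle b|,\qquad X=\sum_{a,b}E_{ab}\otimes|a\rangle\langle b|.$$

A query applies $\mathsf U$, and the product rule gives

$$\mathsf UE_{ab}=(E_{ab}-|b\rangle\langle a|)\,\mathsf U.\tag{11}$$

Letting $h$ act as $\bar h$ on $\mathbb C^d$, we have $V_\nu\otimes\bar{\mathbb C}^d=\bigoplus_iV_{\nu-e_i}$, where non-dominant weights are omitted. Comparing quadratic Casimir operators shows that $X$ acts on the $i$th summand as

$$\ell_i=\nu_i+d-i.$$

In particular, $X\succeq0$ on $\mathcal P_t\otimes\mathbb C^d$. Let $\Pi$ be its spectral projector onto $[0,3d/4]$. Only indices $i\ge d/4$ contribute to $\Pi$.

### 2. The low part of the spectrum

**Lemma 5.** *On $\mathcal P_t\otimes\mathbb C^d$ with $t\le T$, every rank-$r$ projector $Q$ on $\mathbb C^d$ satisfies*

$$\text{(a)}\ \ \|QX\Pi Q\|\le Cd\eta,\qquad\text{(b)}\ \ \|Q\,\mathsf U^\dagger\Pi\|^2\le C\eta.$$

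*Proof.* Put $k=\lfloor d/8\rfloor$. Every partition $\nu$ of $t$ has $\nu_{k+1}\le8T/d$. The first $k$ rows may be long, and we remove their influence by averaging.

Let $M=\mathbb U(k)\times\mathbb U(d-k)$. Let $H_\lambda\subset V_\lambda$ be the irreducible $M$-module generated by the highest weight vector. Write $p_\lambda$ for its projector and $n_\lambda=\dim V_\lambda/\dim H_\lambda$. Schur's lemma gives

$$n_\lambda\,\mathbb E_h[hp_\lambda h^\dagger]=I_{V_\lambda},\tag{12}$$

where $h$ is Haar-random in $\mathbb U(d)$.

(a) Let $\mathbb C^{d-k}$ be the span of the last $d-k$ basis vectors. The space $H_\nu\otimes\bar{\mathbb C}^{d-k}$ is annihilated by the raising operators outside $M$. It therefore equals $\bigoplus_{i>k}H_{\nu-e_i}$. For $i\ge d/4$, the dimension formula gives

$$\frac{n_{\nu-e_i}}{n_\nu}=\prod_{j\le k}\Big(1+\frac1{\ell_j-\ell_i}\Big)\le\prod_{j\le k}\frac{i-j+1}{i-j}=\frac i{i-k}\le2.$$

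By (12), $X\Pi\preceq2n_\nu\mathbb E_h[hX'h^\dagger]$, where

$$X'=\sum_{i>k}\ell_i\,p_{\nu-e_i}=\sum_{a,b>k}p_\nu E_{ab}\otimes|a\rangle\langle b|.$$

The second equality is the eigenvalue formula for $\mathbb U(d-k)$.

The compression of $X'$ to $H_\nu\otimes W$, for a subspace $W\subset\mathbb C^{d-k}$ of dimension $r'\le r$, is the same operator for a subgroup $\mathbb U(r')$. The weights of this subgroup in $H_\nu$ have entries at most $\nu_{k+1}$. The compression is therefore at most $\nu_{k+1}+r'-1\le8d\eta$.

The range of any rank-$r$ projector $Q'$ projects into such a $W$. Hence $Q'X'Q'\preceq8d\eta\,p_\nu\otimes I$. Averaging over $h$ and using (12) proves (a).

(b) By (11), $\mathsf U^\dagger$ maps the summand $(\nu,i)$ to functions of type $\lambda=\nu-e_i$. It also intertwines the right action with the tensor product of the right action and the defining action on $\mathbb C^d$. Within each block $\lambda$, the range of $\mathsf U^\dagger\Pi$ therefore lies in the left factor $V_\lambda$ tensored with

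$$\mathcal K_\lambda=\bigoplus_{i\ge d/4}V_{\lambda+e_i}\subset V_\lambda\otimes\mathbb C^d.$$

Here $\lambda_{k+1}\le8T/d$ and $\lambda_d\ge-1$. Since $Q$ preserves the blocks, it suffices to bound $\|Q\Xi\|$ for $\Xi\in\mathcal K_\lambda$.

Decompose $H_\lambda\otimes\mathbb C^d$ into irreducible $M$-modules $H'_j$ of highest weight $\lambda+e_j$. For $j<i$, this weight does not occur in $V_{\lambda+e_i}$, so $H'_j\perp V_{\lambda+e_i}$. Consequently

$$(p_\lambda\otimes I)h^\dagger\Xi\in H':=\bigoplus_{j\ge d/4}H'_j\quad\text{for every }h.$$

On $H_\lambda\otimes\mathbb C^{d-k}$, consider $X''=\lambda_{k+1}-\sum_{a,b>k}E_{ab}\otimes|b\rangle\langle a|$, where $E_{ab}$ now acts on this copy of $V_\lambda$. The Casimir calculation gives the eigenvalue $\lambda_{k+1}-\lambda_j+j-k-1$ on $H'_j$. Thus $X''\succeq0$, and $X''\succeq d/16$ on $H'$.

As in (a), the compression of $X''$ to $H_\lambda\otimes W$ is at most $\lambda_{k+1}-\lambda_d+r-1\le8d\eta$. Every rank-$r$ projector therefore has squared norm at most $128\eta$ on $H'$. By (12),

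$$\|Q\Xi\|^2=n_\lambda\,\mathbb E_h\big\|(p_\lambda\otimes h^\dagger Qh)\,h^\dagger\Xi\big\|^2\le128\eta\|\Xi\|^2.\qquad∎$$

### 3. The effect of one query

Label the query register 1 and introduce an auxiliary copy 2 of $\mathbb C^d$. For a smooth real function $\phi$, define

$$\Lambda_t=\langle\Psi_t|\operatorname{Tr}_2[P_2\,\phi(X_2)]|\Psi_t\rangle.$$

Let $\Pi_x$ be the eigenprojectors of $X_1$, and let square brackets denote divided differences.

**Lemma 6.**

$$\Lambda_{t+1}-\Lambda_t\le\sum_{x,x'}\phi[x,x']\,\langle\Psi_{t+1}|\Pi_xP_1\Pi_{x'}|\Psi_{t+1}\rangle+\frac r2\|\phi''\|_\infty.$$

*Here $\Psi_{t+1}$ is the state immediately after the query.*

*Proof.* Let $S$ swap registers 1 and 2, and put $Y=X_2-S$. By (11), $\mathsf U_1X_2=Y\mathsf U_1$. Hence $\Lambda_{t+1}-\Lambda_t$ is the expectation of $\operatorname{Tr}_2[P_2(\phi(X_2)-\phi(Y))]$ in $\Psi_{t+1}$.

The operator $X_1$ commutes with each $E_{ab}-|b\rangle\langle a|_1$, and therefore with $Y$. Also $SX_1=YS+1$, which is the Jucys–Murphy relation [24]. Induction on the degree gives, for polynomials $\psi$,

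$$S\psi(X_1)=\psi(Y)S+\psi[X_1,Y].$$

All spectra are finite, so Hermite interpolation extends this to smooth $\psi$. Taking $\psi=\phi$ gives $\phi(X_2)-\phi(Y)=\phi[X_1,Y]S$. Taking $\psi=\phi[x,\cdot\,]$, multiplying on the left by $\Pi_x$ and summing gives

$$\phi[X_1,Y]S=\sum_{x,x'}\phi[x,x']\,\Pi_xS\Pi_{x'}-\phi[X_1,X_1,Y].$$

Finally, $\operatorname{Tr}_2(P_2S)=P_1$ and $\|\phi[X_1,X_1,Y]\|\le\|\phi''\|_\infty/2$. ∎

### 4. Choice of potential

For real $v$, let $\zeta(v)$ solve $\zeta+1/\zeta=2v$ with $|\zeta|\le1$, and put $z_n(v)=\operatorname{Re}\zeta(v)^n$. If $|v'|>1$, then $\zeta'=\zeta(v')$ is real and $(\zeta-\zeta')/(v-v')=-2\zeta\zeta'/(1-\zeta\zeta')$. Taking real parts,

$$z_1[v,v']=-2\sum_{n\ge1}z_n(v)z_n(v')\qquad(|v'|>1).\tag{13}$$

Fix a smooth probability density $\chi$ supported in $[-1,1]$, and define

$$\phi(x)=\int\chi(s)\,z_1(v_s(x))\,ds,\qquad v_s(x)=12x/d-6-s.$$

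Then $|\phi'|\le C/d$ and $|\phi''|\le C/d^2$. Since $z_1'$ is integrable and $\chi$ is smooth, also $\phi'(x)=\int\mu(\xi)e^{i\xi x}d\xi$ with $\int|\mu|\le C/d$.

We have $\phi(0)\le-1/14$, and $\phi(x)>0$ for $x>3d/4$. Hence

$$\phi(X)-\phi(0)\succeq\tfrac1{14}(I-\Pi)-\tfrac CdX\Pi.\tag{14}$$

We now bound the sum in Lemma 6, writing $\Psi=\Psi_{t+1}$. Call $x$ *central* if $x\in[d/4,3d/4]$, and let $\Pi_{\rm c}$ project onto the central eigenvalues. Lemma 5(a) gives $\|P\Pi_{\rm c}\|^2\le C\eta$.

**Pairs with both eigenvalues central.** Use

$$\phi[x,x']=\int\mu(\xi)\int_0^1e^{i\xi sx}e^{i\xi(1-s)x'}\,ds\,d\xi.$$

For fixed $\xi$ and $s$, the resulting sum is a matrix element of $\Pi_{\rm c}P\Pi_{\rm c}$ between unit vectors. These pairs therefore contribute at most $C\eta/d$.

**The remaining pairs.** Put

$$a_n=P\,z_n(v_s(X))\,\Pi_{\rm c}\Psi,\qquad b_n=P\,z_n(v_s(X))\,(I-\Pi_{\rm c})\Psi.$$

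Then $\|a_n\|\le C\sqrt\eta$. For noncentral $x$ we have $|v_s(x)|>2$, so $\|b_n\|\le2^{-n}$. By (13), these pairs contribute

$$\frac{12}d\int\chi(s)\sum_{n\ge1}\big(-4\operatorname{Re}\langle a_n|b_n\rangle-2\|b_n\|^2\big)\,ds.$$

Each summand is at most $\min\{2\|a_n\|^2,\,4\|a_n\|\|b_n\|\}\le C\min\{\eta,\,2^{-n}\sqrt\eta\}$. The contribution is thus at most $C\eta\log(e/\eta)/d$.

The remainder in Lemma 6 is at most $Cr/d^2\le C\eta/d$. Since $\Lambda_0=r\phi(0)$ and $T\le d^2\eta$, summing over the queries gives

$$\Lambda_T-r\phi(0)\le Cd\eta^2\log(e/\eta).\tag{15}$$

### 5. Completion of the proof

Put $w=\sum_{q\le r}\|(I-\Pi)(\Psi_T\otimes|q\rangle)\|^2$. Equation (14), Lemma 5(a) and (15) give

$$w\le Cr\eta+Cd\eta^2\log(e/\eta).$$

Let $\Psi_o$ be the component of the final state with outcome $o$, and let $\hat P_o$ be the corresponding estimate. Inserting $\Pi+(I-\Pi)$ and using Lemma 5(b),

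$$\mathbb E\operatorname{Tr}(\hat PP_U)=\sum_o\sum_{q\le r}\big\|\hat P_o\,\mathsf U^\dagger(\Psi_o\otimes|q\rangle)\big\|^2\le Cr\eta+2w.$$

Since $r\le d\eta$, the theorem follows. ∎

## Appendix F: Proofs of Theorems 6 and 5

### 1. Estimating columns

The case $r=1$ of the following lemma is due to Chen [11], with a different proof.

**Lemma 7.** *Let $W$ be an unknown unitary, let $J$ be a known $d\times r$ isometry with $r\le d$, and let $\varepsilon\le1$. Then $O(B(\varepsilon))$ parallel queries to $W$ estimate $WJ$ within distance $\varepsilon$ with probability $0.9$.*

*Proof.* Property 2, applied to $|WJ\rangle\!\rangle/\sqrt r$, gives the bound $O(rd/\varepsilon^2)$. It remains to treat $\varepsilon\le\sqrt{r/d}$. Put $\varepsilon'=\frac12\varepsilon\sqrt{d/r}$ and $P=JJ^\dagger$. We squeeze the error distribution of full tomography in the directions of $P$.

*Realizing an error distribution.* Let $f$ be a homogeneous polynomial of degree $n$ with $\int|f|^2=1$. The wave function $\hat W\mapsto f(\hat W^\dagger W)$ is the translate by $W$ of a fixed vector. It involves only representations contained in $W^{\otimes n}$, so $n$ parallel queries prepare it. Measuring $\hat W$ makes $g=\hat W^\dagger W$ have density $|f|^2$. This is standard covariant estimation [25].

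If $f=\sum_nf_n$ is a normalized power series, choose $n$ with probability $\|f_n\|^2$. Then $g$ has density $|f|^2$ up to a global phase. Let $\bar n(f)$ be the mean of $n$. Aborting when $n>100\bar n(f)$ loses probability at most $0.01$.

*An initial polynomial.* Apply Property 3(b) to $g\oplus1$ for Haar-random $g$, using the last entry to fix the phase. This estimates $g$ within $\varepsilon'$ in operator norm with probability $0.99$. The amplitudes are polynomials of degree at most $T_0=O(d^2/\varepsilon')$. By averaging, one of them, after normalization and translation by its estimate, is a polynomial $f$ for which $|f|^2$ puts mass at least $0.99$ on $\|g-I\|\le\varepsilon'$.

*Squeezing.* Write $g=(I+iH)(I-iH)^{-1}$. Haar measure is proportional to $\det(I+H^2)^{-d}dH$ [26]. Up to a constant, $f\mapsto F(H)=f(g)\det(I-iH)^{-d}$ is therefore unitary. For $S\succ0$, let $f_S$ correspond to the unit vector $\det(S)^dF(SHS)$.

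With $R=(S^2-I)(S^2+I)^{-1}$, we have

$$I-iH=2(I+g)^{-1},\qquad I-iSHS=(S+S^{-1})(I-Rg)(I+g)^{-1}S.$$

Thus $f_S$ is a polynomial in the entries of $g$ and $(I-Rg)^{-1}$. Since $\|R\|<1$, it is a convergent power series.

Let $\mathsf p(A)$ and $\mathsf k(A)$ be the expectations, in $F$, of the self-adjoint generators of the flows $\dot H=A$ and $\dot H=HAH$. They are linear in $A$. They are finite because these flows extend smoothly to $\mathbb U(d)$.

Phase rotation of $g$ is the flow $\dot H=(I+H^2)/2$. The phase of $\det(I-iH)^{-d}$ is $\det(g)^{d/2}$, which adds $d^2/2$ to the degree. Changing variables to $SHS$ therefore gives

$$2\bar n(f_S)+d^2=\mathsf p(S^2)+\mathsf k(S^{-2}).$$

The left side is positive for every scalar $S$, so $\mathsf p(I),\mathsf k(I)\ge0$. Their sum is at most $2T_0+d^2$.

Now take $S=\sqrt{d/r}\,P+I-P$, and conjugate the argument of $f$ by a Haar-random unitary. The average of the right side is

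$$\frac{\operatorname{Tr}S^2}d\,\mathsf p(I)+\frac{\operatorname{Tr}S^{-2}}d\,\mathsf k(I)\le2(2T_0+d^2).$$

Some conjugate therefore has $\bar n(f_S)=O(d^2/\varepsilon')=O(d^{3/2}\sqrt r/\varepsilon)$.

Under $|f_S|^2$, we have $\|SHS\|\le\varepsilon'$ with probability at least $0.99$. On that event, $\|(g-I)P\|\le2\|HP\|\le2\varepsilon'\sqrt{r/d}=\varepsilon$. Output $\hat WJ$. ∎

### 2. Proof of Theorem 6

Lemma 1 and (4) give $\varepsilon^2(1+T/(rd))(1+T/d^2)\ge c$. Hence $T=\Omega(B(\varepsilon))$.

For the upper bound, use Lemma 7 with $W=U^\dagger$ at each level of Property 4. These levels ignore the previous estimate, so they can run in parallel. Since $B(2\varepsilon)\le B(\varepsilon)/2$, their total cost is $O(B(\varepsilon))$. ∎

### 3. Proof of Theorem 5

**Lower bound.** The preceding argument also gives $T=\Omega(B(\varepsilon))$ for forward queries. This suffices when $r\ge c_0d$ for a constant $c_0$, because $B(\varepsilon)\ge rd$.

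Otherwise, rounding in (1) gives $\mathbb E\operatorname{Tr}(\hat PP_U)\ge r/2$. Theorem 4 then forces

$$\frac T{d^2}+\frac rd\ge c\sqrt{\frac{r/d}{\log(ed/r)}}.$$

For small enough $c_0$, the term $r/d$ is at most half of the right side. This gives the claim.

**Upper bound.** We use iterative refinement, which works for every $r\le d$. Suppose an isometry $X$ is within distance $\beta\le2$ of $U^\dagger J$. Let $\gamma$ be a small constant.

First use Lemma 7 to find an isometry $Y$ within $\gamma\beta$ of $UX$. Choose its phase so that the residual $Z=J-Y$ has $\|Z\|_F\le2\beta\sqrt r$. For the analysis, choose the phase of $U$ so that $\|Y-UX\|_F\le\gamma\beta\sqrt r$.

Next use Theorem 3 to prepare $O(rd/\gamma^2)$ backward examples of the $d\times2r$ matrix $(\beta Y,Z)$, normalized. By Property 2, we obtain a matrix $(\beta\hat X,\hat Z)$ within Frobenius distance $\gamma\beta\sqrt r$ of $\omega U^\dagger(\beta Y,Z)$, for some phase $\omega$. Both steps succeed with probability at least $2/3$.

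The number $\hat\omega=\operatorname{Tr}(X^\dagger\hat X)/r$ satisfies $|\hat\omega-\omega|\le2\gamma$. Since $U^\dagger J=U^\dagger Y+U^\dagger Z$,

$$\|X+\hat\omega^*\hat Z-U^\dagger J\|_F\le C\gamma\beta\sqrt r.$$

For small $\gamma$, rounding gives an isometry within $\beta/6$ of the target. The step costs $O(B(\beta)+d^{3/2}\sqrt r\log d)$. Property 4 and (2) complete the proof. ∎

## Appendix G: Proof of Corollary 1

Shift $O$ so that a median eigenvalue is zero.

**Upper bound.** Group the eigenvalues by their indices $2^j\le k<2^{j+1}$. This writes $O=\sum_jJ_jD_jJ_j^\dagger$, where $J_j$ has at most $2^j$ columns and $\|D_j\|\le s_{2^j}$. Divide the queries equally among the $O(\log d)$ groups.

Appendices C and F estimate $U^\dagger J_j$ with mean squared distance $O(e_{\mathrm X}(2^j,T/\kappa))$. Equation (2) and the triangle inequality give risk $O(\log^2d)\,\Phi_{\mathrm X}(T/\kappa)$.

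**Lower bound.** Running a protocol on $UV$ for a known Haar-random $V$, and undoing $V$, makes its risk independent of $U$. We may therefore restrict $U$ to any subfamily.

Fix $r$ with $s_r>0$, and put $r'=\lceil r/2\rceil$. After possibly negating $O$, there are $r'$ eigenvalues at least $s_r$ and $\lceil d/2\rceil$ eigenvalues at most zero. Take $U=U_0\oplus I$, where $U_0$ is Haar-random on the span of these eigenvectors. This span has dimension $d'\in[\max\{2r',d/2\},d]$, and each query to $U$ is one controlled query to $U_0$.

Let $A$ and $\hat A$ be the target and the estimate, compressed to this span. Let $Q$ and $\hat Q$ project onto their top $r'$ eigenvectors. Then

$$\frac{s_r}2\|Q-\hat Q\|_F^2\le\operatorname{Tr}A(Q-\hat Q)\le\operatorname{Tr}(A-\hat A)(Q-\hat Q).$$

Thus $\|A-\hat A\|_F\ge\frac{s_r}2\|Q-\hat Q\|_F$. The lower bounds of Theorems 2, 5 and 6 allow controlled queries. In dimension $d'$, they give $\mathbb E\|Q-\hat Q\|_F^2\ge c\,r\,e_{\mathrm X}(r,\kappa T)$. Maximizing over $r$ finishes the proof. ∎
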